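# On the Limits of Fast Marginalization with Squared Orthonormal Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthonormal parameterizations make squared circuits normalized by construction. Their marginals, however, still require squaring every layer that depends on both observed and marginalized variables, whereas a monotonic circuit needs one forward pass. We ask how much of this overhead approximation can remove. For orthonormal chains with $n$ marginalized variables, we prove that the best approximation factor attainable with $r$ passes through the layers is $\exp(\Theta(n/r))$, for every $r$ from 2 up to order $n/\log n$. The lower bound holds at polynomial width, for the marginal of one variable, and against adaptive algorithms that apply any parameter matrix or its adjoint to any vector. We also show that conditioning on one variable raises the cost of sampling from one pass to $\Omega(n/\log n)$ passes. Both results follow from a construction of orthonormal circuits whose layers reveal only low-rank measurements of the encoded function.

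## 1 Introduction

A squared circuit models a distribution as the squared modulus of a function computed by layers of sums and products. Born machines built on tensor networks (TNs) are a special case. Signed and complex parameters make these models expressive, but they also make marginalization more costly than in monotonic circuits.

Loconte and Vergari (2024) reduce this cost by making the circuit *orthonormal*. They marginalize variables $\mathbf Z$, given values for the remaining variables $\mathbf Y$, in time

$$O\big(|\phi_{\mathbf Y}|\,S+|\phi_{\mathbf Y,\mathbf Z}|\,S^2\big).$$

Here $S$ is the largest layer size, $\phi_{\mathbf Y}$ contains the layers that depend only on $\mathbf Y$, and $\phi_{\mathbf Y,\mathbf Z}$ contains the *mixed* layers, which depend on both sets. Layers over $\mathbf Z$ are skipped and layers over $\mathbf Y$ are evaluated once. Each mixed layer is applied to a whole matrix.

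One might hope to treat the mixed layers cheaply too. Approximate marginals often suffice, semi-unitary layers are perfectly conditioned, and backpropagation provides their adjoints. This leads to our question: *how many times must the layers of an orthonormal circuit be evaluated to approximate a marginal?*

**Contributions.** We formalize the question through layer queries (Sec. 2). Known sketching techniques give a constant-factor approximation with $O(|\phi_{\mathbf Y,\mathbf Z}|)$ passes (Sec. 3). Our main result is that this is optimal up to a logarithmic factor, and that with fewer passes the error of sketching is optimal up to the constant in its exponent (Sec. 4). In particular, a constant number of passes must incur exponential error. The main new tool is a way to seal a tensor train inside an orthonormal circuit, so that access to individual layers yields only low-rank linear measurements (Sec. 5).

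## 2 Orthonormal Circuits and Layer Queries

We use the tensorized circuits of Loconte and Vergari (2024), with binary products. An *input layer* is a vector of functions of one variable. A *product layer* is the Hadamard or Kronecker product of two layers over disjoint variables. A *sum layer* multiplies one layer by a matrix $W$. The layers therefore form a tree.

A circuit $c$ is *orthonormal* if the functions in each input layer are orthonormal and $WW^\dagger=I$ in each sum layer. Loconte and Vergari show that every layer $\ell$ then satisfies $\int\ell\ell^\dagger=I$. In particular, $p=|c|^2$ is a distribution.

**Definition 1 (Layer query).** A *layer query* chooses a sum layer $W$ and a complex vector $x$, and returns either $Wx$ or $W^\dagger x$, as requested. An algorithm knows the graph and the input layers, and accesses the sum layers through such queries. It may be adaptive and randomized, and all other computation is free.

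This model covers forward evaluation, backpropagation and Krylov methods on sub-circuits. It also covers exact marginalization, where a squared sum layer $M\mapsto WMW^\dagger$ takes a number of queries linear in the dimensions of $W$.

Our hard circuits are matrix-product states in canonical form.

**Definition 2 (Orthonormal chain).** Let $Y\in[K]$ and $Z_1,\dots,Z_n\in[d]$. An *orthonormal chain* of width $K$ is a real circuit

$$c(y,\mathbf z)=w^\top W_n^{z_n}\cdots W_1^{z_1}W_0e_y,$$

where $w$ is a unit vector, $W_0$ is orthogonal, and each $W_i=[W_i^1\cdots W_i^d]\in\mathbb R^{K\times dK}$ has orthonormal rows.

Its input layers are $W_0e_Y$ and $e_{Z_i}$, and step $i$ computes $\ell_i=W_i(e_{Z_i}\otimes\ell_{i-1})$. We give $w$ to the algorithm for free. By *$r$ passes* we mean $rn$ queries, distributed among $W_1,\dots,W_n$ in any way.

## 3 Approximate Marginals without Squaring

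We first record the upper bound that we will match. It adapts Gaussian tensor sketches (Rakhshan and Rabusseau 2020; Ahle et al. 2020) to circuits, and we claim no novelty for the method.

**Proposition 1.** *Let $c$ be an orthonormal circuit with $b$ mixed product layers, and let $r\ge2$. There is an unbiased estimator $\hat p$ of $p(\mathbf y)$ that queries each sum layer in $\phi_{\mathbf Y}$ once and each mixed sum layer $r$ times. Its variance is at most $(e^{b/r}-1)p(\mathbf y)^2$, and with probability at least $2/3$,*

$$\tfrac16e^{-b/(r-1)}p(\mathbf y)\le\hat p\le6\,p(\mathbf y).$$

The proof is in App. A.1. Each mixed layer carries $r$ vectors in place of a matrix, and these vectors are randomly recombined after each product. Relative error $\varepsilon$ takes $r=O(b/\varepsilon^2)$. At constant accuracy, the total is $O(|\phi_{\mathbf Y}|+|\phi_{\mathbf Y,\mathbf Z}|^2)$ queries. The quadratic overhead has thus moved from the size of the mixed layers to their number.

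## 4 A Matching Lower Bound

This remaining overhead is unavoidable, up to a logarithm.

**Theorem 1.** *There are absolute constants $\alpha,C>0$ with the following property. For all large $n$ and all integers $1\le r\le\alpha n/\log n$, there is a distribution over orthonormal chains with $K\le n^C$ and $d=O(r)$ on which every algorithm using $r$ passes estimates $p(Y=1)$ within a factor*

$$\exp\!\big(n/(400r)\big)$$

*with probability at most $1/2+o(1)$. Moreover, $p(Y=1)\ge d^{-O(n)}$ with probability $1-o(1)$.*

For this marginal $b=n$. Proposition 1 and Theorem 1 therefore identify the optimal factor as $\exp(\Theta(n/r))$ for $2\le r\le\alpha n/\log n$. A factor of 2 already requires $\Omega(n^2/\log n)$ queries. Fixing $Y=1$ turns the marginal into a partition function, so the same bound applies to estimating the squared norm of a tensor train from products with its cores.

The hard circuits also separate two sampling tasks. One backward pass samples all variables of an orthonormal chain exactly (Ferris and Vidal 2012). Conditional sampling is much more expensive.

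**Corollary 1.** *For $n$ and $r$ as in Theorem 1, there is a distribution over orthonormal chains of width at most $n^C$ on which the output of every sampler using $r$ passes has expected total variation distance $1-o(1)$ from $p(\mathbf Z\mid Y=1)$.*

App. A.2 proves both statements. We hide one heavy product function, chosen from a polynomial list, in noise generated by a polynomial-width chain. Every low-rank measurement is almost blind to most of the list. An algorithm can do more than measure the function, however: it can probe the layers that compute it. The next section deals with this.

## 5 Does Access to the Layers Help?

For $t\in\mathbb R^{[d]^n}$, let $\operatorname{rk}_i(t)$ be the rank of $t$ as a matrix with rows indexed by $(z_1,\dots,z_i)$. Define

$$\mathcal T_Q=\Big\{t:\ \sum_{i=1}^{n-1}\operatorname{rk}_i(t)\le Q\Big\}.$$

**Definition 3 (Measurement strategy).** A *$(Q,D)$-strategy* is a randomized procedure that adaptively requests at most $D$ numbers $\langle t,f\rangle$ about an unknown tensor $f$. Whatever answers it receives, the linear span of its tensors $t$ must lie in $\mathcal T_Q$.

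Fix a unit vector $v\in\mathbb R^N$ and matrices $G_i=[G_i^1\cdots G_i^d]\in\mathbb R^{N\times dN}$ with orthonormal rows. These are public. For a secret $\xi\in\mathbb R^N$, let

$$f_\xi(\mathbf z)=\xi^\top G_n^{z_n}\cdots G_1^{z_1}v.$$

**Theorem 2 (Sealing).** *Let $d\ge2$ and $Q\ge n$, and put $D=4((d+2)Q+2)^2$. There are a number $\kappa\ge(2eQ/n)^{-n}(dNQ)^{-O(1)}$ and random orthonormal chains $c_\xi$ of width $(dNQ)^{O(1)}$ such that the following hold as $n\to\infty$, uniformly over $\|\xi\|\le1$.*

1. *We have $c_\xi(1,\cdot)=\kappa'f_\xi$, where $\kappa/2\le\kappa'\le2\kappa$ with probability $1-o(1)$.*
2. *For every algorithm making at most $Q$ real layer queries, there is a $(Q,D)$-strategy, independent of $\xi$, whose output on $f_\xi$ is within total variation distance $o(1)$ of the algorithm's output on $c_\xi$.*

The construction in App. A.3 has three parts. Random rotations between layers leave the algorithm with inner products only. Gaussian padding of the output vector masks the secret in all of these, except those joining the two ends of the chain. The surviving inner products are sums over walks through the layers, and these walks can use adjoint queries to turn back.

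The last part cancels every walk that turns back. We run copies of the chain with each layer scaled by $\sin\theta$, for several angles $\theta$. The output weights extract the coefficient of $\theta^n$. A walk that turns back takes more than $n$ steps, so it contributes exactly zero. The direct walks give low-rank measurements.

## 6 Related Work and Conclusion

Loconte, Javaloy and Vergari (2026) extend orthonormal parameterizations to circuits that are not structured-decomposable. They also give further orthogonality conditions under which all marginals take linear time. Our result shows that semi-unitary layers alone do not provide this speed through layer evaluation, even approximately. On the algorithmic side, Ma and Solomonik (2022) and Cazeaux, Dupuy and Figueroa Justiniano (2026) refine the sketches behind Proposition 1.

The closest lower bounds we know concern structured queries to one exponentially large object. Meyer and Avron (2026) prove that $\Omega(\sqrt n/\varepsilon)$ Kronecker queries are needed to estimate a trace with relative root-mean-square error $\varepsilon$. Meyer, Swartworth and Woodruff (2025) obtain exponential bounds for well-conditioned Kronecker queries. We borrow their idea of planting a random product vector in Gaussian noise. Their hard tensor has exponential width, and their model gives no access to layers.

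Hiding a matrix product by random changes of basis goes back to Kilian (1988). Random rotations are also standard in query lower bounds (e.g., Chewi et al. 2023), and extracting a coefficient by interpolation is classical (Bini 1980). To our knowledge, using it to neutralize adjoint queries is new.

Our bound has limits. It counts queries, so it does not constrain algorithms that inspect matrix entries. The exponent $C$ is large, the alphabet grows with $r$, and the conditioning event is rare. We leave open the logarithmic gap at constant accuracy, as well as the cases of balanced trees and of evidence sampled from the model.

## A Proofs

**Notation.** Norms and inner products of matrices and tensors are Frobenius. TV denotes total variation distance. We use the following published results.

**(F1)** A tensor in $\mathbb R^{[d]^n}$ with all $\operatorname{rk}_i\le Q$ is a tensor train with bond dimension $Q$. Its entries are thus fixed polynomials of degree $n$ in at most $ndQ^2$ parameters (Oseledets 2011).

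**(F2)** A family of events defined by one polynomial inequality of degree $q\ge2$ in $k$ real parameters has VC dimension $O(k\log q)$ (Goldberg and Jerrum 1995). For a family of VC dimension at most $\Delta$, a sample of size $(\Delta/\delta)^{O(1)}$, or larger, estimates all its probabilities within $\delta\le1/2$ simultaneously, with probability at least $0.9$ (Vapnik and Chervonenkis 1971).

**(F3)** Let $X$ be an $h\times H$ standard Gaussian matrix. Let $E$ be a symmetric $h\times h$ matrix with density proportional to $\exp(-\|E\|^2/4)$. If $H/h^3\to\infty$, then $\mathrm{TV}(XX^\top,HI+\sqrt H E)\to0$ (Bubeck et al. 2016; Jiang and Li 2015).

### A.1 Approximate Marginals without Squaring

*Proof of Proposition 1.* Assume the output layer is mixed, since otherwise the claim is immediate. We first describe an exact computation of matrices $B_\ell$ satisfying $B_\ell B_\ell^\dagger=\int\ell\ell^\dagger$, where the integral is over the marginalized variables of $\ell$.

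For a layer over $\mathbf Y$, take the column $\ell(\mathbf y)$. For a layer over $\mathbf Z$, take $I$. At a mixed sum layer, multiply by $W$. At a mixed product layer, form all Hadamard or Kronecker products of a column from each input. The output matrix has squared norm $p(\mathbf y)$.

The estimator makes one change. After each mixed product it replaces $B$ by $B\Gamma$, where $\Gamma$ has $r$ columns and independent complex Gaussian entries of variance $1/r$. Each mixed sum layer then needs $r$ queries.

Order the mixed products bottom-up, and let $p_k$ be the result when only the first $k$ are compressed. Thus $p_0=p(\mathbf y)$ and $p_b=\hat p$. Condition on the first $k-1$ compressions. Since the circuit is a tree, there is a fixed $E\succeq0$ with

$$p_{k-1}=\operatorname{tr}(B^\dagger EB),\qquad p_k=\operatorname{tr}(\Gamma^\dagger B^\dagger EB\Gamma).$$

If $p_{k-1}=0$, then $p_k=0$. Otherwise, diagonalizing $B^\dagger EB$ shows that $p_k/p_{k-1}$ is a convex combination of Gamma variables of shape $r$ and mean 1. By convexity, its second moment is at most $1+1/r$ and its inverse has mean at most $r/(r-1)$. For $p_0>0$ this gives

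$$\mathbb E\hat p=p_0,\qquad \mathbb E\hat p^2\le e^{b/r}p_0^2,\qquad \mathbb E[p_0/\hat p]\le e^{b/(r-1)}.$$

Two applications of Markov's inequality finish the proof. ∎

### A.2 A Matching Lower Bound

This section uses Theorem 2, which is proved independently in App. A.3. We consider $Q=rn$ *real* queries and rule out the factor $e^{n/(200r)}$. A complex query to a real matrix costs two real queries, so replacing $r$ by $2r$ gives the stated results. Set

$$d=8r+2,\qquad\gamma=e^{-n/(36r)},\qquad\delta=1/(nD),$$

with $D$ as in Theorem 2. All exponents in $n^{O(1)}$ below are absolute. By choosing $\alpha$ small, we can make $\gamma$ smaller than any fixed inverse power of $n$.

**Lemma A.1.** *Let $u$ be uniform on the unit sphere of $\mathbb R^d$, and let $T$ have $d$ rows and rank at most $k$, where $1\le k\le d$. Then*

$$\big(\mathbb E\|u^\top T\|\big)^2\le\min\Big\{\frac1d,\ \frac{2k}{(2k+1)(d-1)}\Big\}\|T\|^2.$$

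*Proof.* The first bound is Jensen's inequality. For the second, let $s_1,\dots,s_k$ be the squared singular values, padded with zeros if needed. The function $\mathbb E(\sum_js_ju_j^2)^{1/2}$ is concave and symmetric in the $s_j$. For a fixed sum, it is therefore largest when they are equal.

Let $\chi_k$ be the norm of a standard Gaussian vector in $\mathbb R^k$, and put $\mu_k=\mathbb E\chi_k$. The norm and direction of a Gaussian vector are independent, so

$$\mathbb E\|u^\top T\|\le\|T\|\,\mu_k/(\sqrt k\,\mu_d).$$

The Gaussian Poincaré inequality gives $\mu_d^2\ge d-1$. Since $\mathbb E\chi_k^3=(k+1)\mu_k$, we have $\operatorname{Cov}(\chi_k,\chi_k^2)=\mu_k$. Cauchy–Schwarz gives $\mu_k^2\le2k(k-\mu_k^2)$, that is, $\mu_k^2/k\le2k/(2k+1)$. ∎

The next lemma supplies the list of product functions and the noise. For matrices $U_i\in\mathbb R^{n\times dn}$ with orthonormal rows, define the linear map

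$$g(t)=\sum_{\mathbf z}t(\mathbf z)\,U_n^{z_n}\cdots U_1^{z_1}e_1\in\mathbb R^n.\tag{1}$$

**Lemma A.2.** *For some $M$ with $n\le M\le n^{O(1)}$, there are unit product tensors $a^1,\dots,a^M$ and maps $g^1,\dots,g^M$ of the form (1) with the following properties. Write $\mathbf g=(g^1,\dots,g^M)$.*

- *(a) Every $t\in\mathcal T_Q$ satisfies $\|\mathbf g(t)\|^2\ge d^{-n}\|t\|^2$.*
- *(b) For every $t\in\mathcal T_Q$, all but a fraction $\delta+\sqrt\gamma$ of the indices $j$ satisfy $\langle t,a^j\rangle^2\le\gamma d^{-n}\|t\|^2$.*
- *(c) We have $\sum_{j\ne j'}\sum_{\mathbf z}|a^j(\mathbf z)a^{j'}(\mathbf z)|\le0.8^n$.*

*Proof.* First fix a nonzero $t\in\mathcal T_Q$.

**Step (i): one product tensor.** Let $a=u_1\otimes\cdots\otimes u_n$, with independent uniform unit vectors $u_i$. Let $t_i$ be $t$ contracted with $u_1,\dots,u_i$. View $t_{i-1}$ as a matrix with rows indexed by $z_i$. Its rows are combinations of rows of the $i$-th unfolding of $t$, so its rank is at most $\operatorname{rk}_i(t)$.

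At least $n/2$ indices $i\in[n]$ have $\operatorname{rk}_i(t)\le2r$. At these indices, Lemma A.1 gives

$$\mathbb E\big[\|t_i\|\mid t_{i-1}\big]\le d^{-1/2}\Big(\frac{8r}{8r+1}\Big)^{1/2}\|t_{i-1}\|\le d^{-1/2}e^{-1/(18r)}\|t_{i-1}\|.$$

At the other indices the factor is at most $d^{-1/2}$. Hence $\mathbb E|\langle t,a\rangle|\le\gamma d^{-n/2}\|t\|$, and Markov's inequality gives

$$\Pr\big[\langle t,a\rangle^2>\gamma d^{-n}\|t\|^2\big]\le\sqrt\gamma.\tag{2}$$

**Step (ii): one noise chain.** Draw the $U_i$ independently and uniformly. Compute $g(t)$ from $e_1\otimes t$ by applying each $U_i$ in turn to the hidden index and $z_i$.

Conditionally on earlier steps, each step multiplies the squared norm by a convex combination of variables $\|U_ix\|^2$, with fixed unit vectors $x$. Each has law $\mathrm{Beta}(n/2,(dn-n)/2)$, with mean $1/d$ and second moment at most $(1+2/n)/d^2$. Therefore

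$$\mathbb E\|g(t)\|^2=d^{-n}\|t\|^2,\qquad\mathbb E\|g(t)\|^4\le e^2d^{-2n}\|t\|^4.$$

The Paley–Zygmund inequality yields

$$\Pr\big[\|g(t)\|^2\ge\tfrac12d^{-n}\|t\|^2\big]\ge1/(4e^2)>1/30.\tag{3}$$

**Step (iii): all tensors at once.** By (F1), the events in (2) and (3) are polynomial inequalities of degree $2n$ in at most $ndQ^2$ parameters describing $t$. Draw $M=n^{O(1)}$ independent copies of $a$ and of $g$, with $M\ge n$. By (F2), with probability at least $0.8$, all empirical frequencies are within $\delta$ of their probabilities. This gives (b). It also gives (a), since $M(1/30-\delta)/2\ge1$ for large $n$.

Finally, Lemma A.1 with $k=1$ and $d\ge10$ gives $d(\mathbb E|\langle u,e_1\rangle|)^2\le3/4$. The sum in (c) thus has mean at most $M^2(3/4)^n$, so (c) holds with probability $1-o(1)$. Some sample satisfies all three properties. ∎

*Proof of Theorem 1.* Fix the objects from Lemma A.2.

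**Step (i): the hard distribution.** Each $a^j$ is computed by a chain of width one whose matrices are unit row vectors. Let $G_i$ be the direct sum of these $M$ chains and the $M$ noise chains, so that $N=M(n+1)$. Let $v$ concatenate their start vectors, divided by $\sqrt{2M}$. For $x\in\mathbb R^M$ and $\eta\in\mathbb R^{Mn}$,

$$\sqrt{2M}\,\langle t,f_{(x,\eta)}\rangle=\sum_jx_j\langle t,a^j\rangle+\langle\eta,\mathbf g(t)\rangle.\tag{4}$$

Put $\beta=\gamma^{-1/4}$ and draw $\eta\sim\mathcal N(0,I)$. Under hypothesis $H_0$, set $x=0$. Under $H_j$, for $j\in[M]$, set $x=\beta e_j$. The circuit is $c_\xi$ from Theorem 2, with $\xi=(x,\eta)/(2\beta)$.

With probability $1-o(1)$ we have $\|\eta\|\le2\sqrt{Mn}\le\beta$, and hence $\|\xi\|\le1$. If $\|\xi\|>1$, use any fixed chain. The hard distribution chooses $H_0$ with probability $1/2$, and otherwise a uniformly random $H_j$.

**Step (ii): the hypotheses are indistinguishable.** Fix a $(Q,D)$-strategy and its coins. By (a), $\langle\mathbf g(t),\mathbf g(t')\rangle$ is an inner product on the span of its measurements. Orthonormalize the measurements as they arrive, discarding dependent ones. The resulting tensors $t_1,t_2,\dots$ carry the same information and still lie in $\mathcal T_Q$.

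Rescale the answers to match (4). Conditionally on the past, answer $l$ has law $\mathcal N(0,1)$ under $H_0$ and $\mathcal N(\beta\langle t_l,a^j\rangle,1)$ under $H_j$. Couple the two runs optimally at each step until they first differ. Their TV distance is then at most

$$\mathbb E_{H_0}\sum_l\min\{1,\beta|\langle t_l,a^j\rangle|\}.$$

The run under $H_0$ does not depend on $j$. By (a) and (b), each $t_l$ satisfies $|\langle t_l,a^j\rangle|\le\sqrt\gamma$ for all but a fraction $\delta+\sqrt\gamma$ of the indices $j$. The average of the bound over $j$ is therefore at most $D(\delta+\sqrt\gamma+\gamma^{1/4})=o(1)$.

Now let $P_j$ be the output law under $H_j$ of an algorithm making $Q$ real layer queries. Theorem 2 transfers the estimate to this algorithm:

$$\frac1M\sum_{j=1}^M\mathrm{TV}(P_0,P_j)=o(1).\tag{5}$$

**Step (iii): the marginals are far apart.** Since the $G_i$ have orthonormal rows, $\|f_\xi\|\le\|\xi\|$ for every $\xi$. Under $H_j$,

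$$f_{(x,\eta)}=\beta(2M)^{-1/2}a^j+f_{(0,\eta)}.\tag{6}$$

With probability $1-o(1)$, the last term has norm at most $2\sqrt{Mn}=o(\beta/\sqrt M)$. Also $p(Y=1)=\kappa'^2\|f_{(x,\eta)}\|^2/(4\beta^2)$. Hence, with probability $1-o(1)$,

$$p(Y=1)\le\frac{4Mn\kappa^2}{\beta^2}\ \text{ under }H_0,\qquad p(Y=1)\ge\frac{\kappa^2}{128M}\ \text{ under }H_j.$$

The ratio of these thresholds is $e^{n/(72r)}/(512M^2n)$, which exceeds $e^{n/(100r)}$ for small $\alpha$. An estimate within a factor $e^{n/(200r)}$, compared with their geometric mean, therefore decides whether $H_0$ holds. By (5), this succeeds with probability at most $1/2+o(1)$.

For the last claim, fix a unit product tensor $t\in\mathcal T_Q$. By (a) and (4), $\langle t,f_{(x,\eta)}\rangle$ is Gaussian with variance at least $d^{-n}/(2M)$ under every hypothesis. Thus $\|f_{(x,\eta)}\|^2\ge d^{-n}/(2Mn)$ with probability $1-o(1)$. Since $\kappa\ge d^{-O(n)}$ and $\beta\le e^n$, the claim follows. ∎

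*Proof of Corollary 1.* Draw the circuit from $H_j$, with $j$ uniform. Put $\nu_j(\mathbf z)=a^j(\mathbf z)^2$. The TV distance between the entrywise squares of two real unit vectors is at most their Euclidean distance. By (6), $p(\mathbf Z\mid Y=1)$ is therefore within $o(1)$ of $\nu_j$ with probability $1-o(1)$.

Let $E_j$ be the set of $\mathbf z$ at which $\nu_j$ strictly exceeds every other $\nu_{j'}$. These sets are disjoint. Outside $E_j$, some $j'\ne j$ satisfies $\nu_j\le|a^ja^{j'}|$, so (c) gives $\nu_j(E_j)\ge1-0.8^n$. The conditional distribution thus gives $E_j$ expected mass $1-o(1)$. By (5), the sampler lands in $E_j$ with probability at most

$$\frac1M\sum_jP_0(E_j)+o(1)\le\frac1M+o(1)=o(1).\qquad∎$$

### A.3 Does Access to the Layers Help?

*Proof of Theorem 2.* Put

$$m=N(4Q+1),\qquad P=(d+2)Q+2,\qquad h=(P+1)m.$$

**Step (i): cancelling walks that turn back.** For $0\le k\le4Q$, define

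$$\theta_k=\frac{2\pi k}{4Q+1},\qquad\lambda_k=\frac1{4Q+1}\sum_{|j|\le2Q}\frac{(\mathrm ij)^n}{n!}e^{-\mathrm ij\theta_k}.$$

The $\lambda_k$ are real, and $|\lambda_k|\le(2Q)^n/n!\le(2eQ/n)^n$. Discrete Fourier inversion gives $\sum_k\lambda_kF(\theta_k)=F^{(n)}(0)/n!$ for every trigonometric polynomial $F$ of degree at most $2Q$. In particular, for $s\ge n$, $s'\ge0$ and $s+s'\le2Q$,

$$\sum_k\lambda_k\sin^s\theta_k\cos^{s'}\theta_k=\begin{cases}1&s=n,\\0&s>n.\end{cases}\tag{7}$$

Let $\Theta=\operatorname{diag}(\theta_k)$, and define matrices and vectors of dimension $m$ by

$$A_i^z=G_i^z\otimes\sin\Theta,\qquad B=I_N\otimes\cos\Theta,\qquad\hat v=\frac{v\otimes\mathbf 1}{\sqrt{4Q+1}},\qquad\hat\xi=\frac{\xi\otimes\lambda}{\|\lambda\|}.$$

Call $A_i^z$ an *up* letter from level $i-1$ to level $i$, and its transpose a *down* letter from $i$ to $i-1$. The letter $B$ stays at its level. A *walk* is a product of letters whose levels match, read from right to left.

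A walk $L$ from level $0$ to level $n$ has at least $n$ letters other than $B$, with equality exactly when it has no down letter. If $L$ has at most $2Q$ letters, (7) gives

$$\hat\xi^\top L\hat v=\begin{cases}\kappa_1f_\xi(\mathbf z)&\text{if }L\text{ has no down letter and its up letters spell }\mathbf z,\\0&\text{if }L\text{ has a down letter,}\end{cases}\tag{8}$$

where $\kappa_1=1/(\|\lambda\|\sqrt{4Q+1})$.

**Step (ii): the circuit.** Let $\mathcal H=\mathbb R^{m\times(1+h^4)}$, on which letters act by left multiplication. Define $V=[\hat v\ \ 0]$ and $\Xi=[\hat\xi\ \ \Gamma]$ in $\mathcal H$, where $\Gamma$ is an $m\times h^4$ standard Gaussian matrix. Draw independent Haar orthogonal maps $O_0,\dots,O_n$ of $\mathcal H$. On $\mathcal H\oplus\mathcal H$, set

$$W_i^z=\begin{pmatrix}O_iA_i^zO_{i-1}^\top&\mathbb 1[z=1]\,O_iBO_i^\top\\0&\mathbb 1[z=2]\,I\end{pmatrix},\qquad w=\begin{pmatrix}O_n\Xi/\|\Xi\|\\0\end{pmatrix},\qquad W_0e_1=\begin{pmatrix}O_0V\\0\end{pmatrix}.$$

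Complete $W_0$ to an orthogonal matrix by a fixed rule depending only on its first column.

We have $\sum_zA_i^z(A_i^z)^\top+B^2=I$, and so $\sum_zW_i^z(W_i^z)^\top=I$. This is therefore an orthonormal chain, of width $2m(1+h^4)$. By (8),

$$c_\xi(1,\cdot)=\kappa_1f_\xi/\|\Xi\|.$$

Since $\|\hat\xi\|\le1$ and $\|\Gamma\|^2$ is chi-squared with $mh^4$ degrees of freedom, claim 1 holds with $\kappa=\kappa_1/\sqrt{mh^4}$.

**Step (iii): answering queries from inner products.** A forward query to $W_i$, with blocks $(x_z,x_z')_{z\in[d]}$, returns

$$\Big(O_i\Big[\sum_zA_i^zO_{i-1}^\top x_z+BO_i^\top x_1'\Big],\ x_2'\Big).$$

An adjoint query $(x,x')$ returns, for each $z$,

$$\Big(O_{i-1}(A_i^z)^\top O_i^\top x,\ \ \mathbb 1[z=1]\,O_iBO_i^\top x+\mathbb 1[z=2]\,x'\Big).$$

Each query uses $d+2$ applications of a rotation or its inverse. Producing $w$ and $W_0$ uses two more, for a total of at most $P$.

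We sample the rotations lazily. For each level $i$, keep the pairs $(X_j,x_j)$ for which $O_iX_j=x_j$ has been fixed. Given the history, the rotations are independent and uniform subject to these constraints. The following rules therefore produce the correct distribution.

- To apply $O_i$ to $X$, write $X=\sum_j\tau_jX_j+X^\perp$, with $X^\perp$ orthogonal to all $X_j$. Return $\sum_j\tau_jx_j+\|X^\perp\|u$, where $u$ is a uniform unit vector orthogonal to all $x_j$.
- To apply $O_i^\top$ to $x$, write $x=\sum_j\tau_jx_j+x^\perp$ in the same way. Take a fresh standard Gaussian $R\in\mathcal H$, and let $R^\perp$ be its component orthogonal to all $X_j$. Return $\sum_j\tau_jX_j+\|x^\perp\|R^\perp/\|R^\perp\|$.

In both cases, add the new pair to the list. The complements are nonzero because $\dim\mathcal H>P$.

A simulator can follow these rules without knowing the coordinates of the upper-case vectors. It stores each as a formal linear combination of walks applied to *roots*. The roots are $V$ at level $0$, $\Xi$ at level $n$, and the Gaussians $R_1,\dots,R_P$, each at the level where it is used. A query lengthens walks by at most one letter, so all walks have at most $Q$ letters.

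The simulator only needs inner products between vectors at the same level. These involve at most $P$ listed vectors and $P$ fresh roots, so there are at most $4P^2=D$ of them.

**Step (iv): computing the inner products.** For walks $L,L'$ and roots $R,R'$,

$$\langle LR,L'R'\rangle=\operatorname{tr}(L^\top L'R'R^\top).$$

Temporarily give the simulator two pieces of side information. The first is the vector $\rho$ formed by the first columns of $R_1,\dots,R_P$. The second is the $h\times h$ Gram matrix $\Omega$ of all rows of $\Xi,R_1,\dots,R_P$. Together with the public $\hat v$, these determine every product $R'R^\top$ except $\Xi V^\top=\hat\xi\hat v^\top$ and its transpose.

For a formal vector $X$ at level $i$, define its *prefix* $\pi(X)\in\mathbb R^{[d]^i}$ as follows. Keep only the terms with root $V$ and no down letter. Replace each by its coefficient times $e_{z_1}\otimes\cdots\otimes e_{z_i}$, using the labels of its up letters. Define the *suffix* $\sigma(X)\in\mathbb R^{[d]^{n-i}}$ likewise from the terms with root $\Xi$ and no up letter, using the labels $z_{i+1},\dots,z_n$ of their down letters.

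We have $\langle LV,L'\Xi\rangle=\hat\xi^\top L'^\top L\hat v$. Here $L'^\top L$ is a walk from $0$ to $n$ with at most $2Q$ letters. It has no down letter exactly when $L$ has no down letter and $L'$ has no up letter. By (8), the missing part of $\langle X,X'\rangle$ is therefore

$$\kappa_1\big\langle\pi(X)\otimes\sigma(X')+\pi(X')\otimes\sigma(X),\ f_\xi\big\rangle.\tag{9}$$

The simulator obtains it with one measurement of $f_\xi$. With the side information, it reproduces the law of the algorithm's output exactly.

**Step (v): bounding the ranks.** Let $\mathcal P_i$ and $\mathcal S_i$ be the spans of all prefixes and all suffixes arising at level $i$. Suppose $W_i$ receives $q_i^+$ forward queries and $q_i^-$ adjoint queries.

Linear combinations create no new direction in these spaces. The letter $B$ preserves both prefix and suffix, and Gaussian roots have neither. A down letter erases the prefix, and an up letter erases the suffix.

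For $i\ge1$, a new prefix at level $i$ can thus come only from a forward query to $W_i$. That query adds the single direction $\sum_z\pi(X_z)\otimes e_z$, where $X_z=O_{i-1}^\top x_z$. Hence

$$\dim\mathcal P_i\le q_i^+,\qquad\mathcal P_i\subseteq\mathcal P_{i-1}\otimes\mathbb R^d.$$

Similarly, new suffixes at level $i-1$ come only from adjoint queries to $W_i$. They have the form $e_z\otimes\sigma(X)$, where $X=O_i^\top x$. Let $\mathcal B_i\subseteq\mathcal S_i$ be the span of these vectors $\sigma(X)$. Then

$$\dim\mathcal B_i\le q_i^-,\qquad\mathcal S_{i-1}\subseteq\mathbb R^d\otimes\mathcal B_i.$$

Fix $1\le i<n$. Iterating the inclusions, a measurement (9) made at level $j$ lies in $\mathcal P_i\otimes\mathbb R^{[d]^{n-i}}$ if $j\ge i$, and in $\mathbb R^{[d]^i}\otimes\mathcal B_i$ if $j<i$. Every tensor in the span of all measurements therefore has $\operatorname{rk}_i\le q_i^++q_i^-$. Summing over $i$ shows that this span lies in $\mathcal T_Q$.

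This argument concerns only the formal expressions. It holds for any side information and any answers, if we let the simulator stop whenever a rule is undefined for the numbers it receives.

**Step (vi): removing the side information.** Let $\zeta=(\hat\xi,\rho)\in\mathbb R^h$. Separating the first column of the roots gives

$$\Omega=\zeta\zeta^\top+\Omega_0,$$

where $\Omega_0$ is a Wishart matrix with $h^4$ degrees of freedom, independent of $\rho$. By (F3), $\Omega_0$ is within $o(1)$ in TV of $h^4I+h^2E$.

Shifting $E$ by a symmetric matrix $T$ changes its law by Kullback–Leibler divergence $\|T\|^2/4$. By Pinsker's inequality, the change in TV is at most $\|T\|$. Conditioning on $\rho$ and taking $T=\zeta\zeta^\top/h^2$, we obtain

$$\mathrm{TV}\big((\rho,\Omega),(\rho,\Omega_0)\big)\le o(1)+\frac{\mathbb E\|\zeta\|^2}{h^2}\le o(1)+\frac1h=o(1),$$

uniformly over $\|\xi\|\le1$.

The law of $(\rho,\Omega_0)$ does not depend on $\xi$, so the simulator can draw this pair itself. Doing so changes its output law by $o(1)$. By Step (v), the resulting procedure is a $(Q,D)$-strategy, which proves claim 2. ∎
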